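# A Cubic Worst-Case Dimension Barrier for Structured Variational Inference in Linear Gaussian State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured variational inference for state-space models keeps the latent trajectory intact and separates it only from the static parameters. Wang, Yang, Pati and Bhattacharya (2022) bounded its averaged Rényi risk by $d^2\log n/n$ in non-explosive linear Gaussian models with $d$ states and $n$ observations. We show that this bound is not uniform in $d$, and that the correct worst-case exponent of $d$ is three. We consider scalar observations, bounded true parameters, Gaussian and inverse-gamma priors, and global optimizers of the variational objective. Suppose that powers of the transition matrix have norm at most $e^T$, where $C\log n\le T\le d\le\sqrt n$. Then the worst-case variational risk has exact order $d^2T/n$, while maximum likelihood with a floor on the observation variance achieves $dT/n$. Over bounded models with spectral radius at most one, the worst-case variational risk lies between constant multiples of $d^3/n$ and $d^3\log n/n$. In particular, for $d=\lceil n^\gamma\rceil$ with $1/3\le\gamma<1/2$, there are strictly stable models on which the variational risk does not vanish, although the risk of the exact posterior under the same prior does. The results cover both tempered and ordinary variational inference.

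## 1 Introduction

Variational inference (VI) replaces a posterior distribution by its closest approximation in a tractable family. For state-space models, the family of choice is the structured one, $q(\theta)q_X(X^n)$, which allows arbitrary dependence among the latent states (Beal, 2003; Barber & Chiappa, 2007). A further factorization across time is known to bias parameter estimates (Wang & Titterington, 2004; Turner & Sahani, 2011).

General risk bounds for VI were developed by Yang *et al.* (2020), Alquier & Ridgway (2020) and Zhang & Gao (2020). Wang *et al.* (2022) extended this theory to the structured family by introducing blow-up factors that account for dependence among the states. For linear Gaussian state-space models (LGSSMs) with spectral radius at most one, their Corollary 2 gives the rate $d^2\log n/n$. They interpret this as optimal up to logarithms, since there are about $d^2$ parameters. Their general bound also contains the logarithm of the blow-up factor multiplied by the number of parameters. It is natural to ask whether that product is a real cost, or whether a finer analysis would remove it.

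In this article we show that the cost is real and is caused by the variational factorization. We construct a stable model whose output is nearly white noise, except for a few deep and narrow notches in its spectrum. The notches are statistically easy to find. However, states that represent them must be large compared with their innovations. Given such states, all $d$ rows of the transition matrix are determined with exponential precision, and the variational objective charges for this precision once for every row. Every variational solution therefore loses the notches. This gives a lower bound of order $d^2T/n$, which matches the upper bound and reaches $d^3/n$.

The tendency of variational objectives to prune structure has been discussed by MacKay (2001) and Turner & Sahani (2011), and analyzed for matrix factorization by Nakajima & Sugiyama (2011). Harvey *et al.* (2026) study related biases in variational hyperparameter learning. In high dimensions, Ghorbani *et al.* (2019) exhibit an instability of mean-field inference for topic models, and Zhong *et al.* (2025) determine regimes in which mean-field approximations of several latent variable models are accurate. These works do not give dimension-dependent lower bounds for structured VI in state-space models, and we know of no earlier such bound. Chains of states were used by Tsiamis & Pappas (2021) to make system identification hard for every estimator. Our example also uses a chain, but in the loss considered here maximum likelihood and the exact posterior both perform well on it.

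### 1.1 Notation

We write $D(p\,\|\,q)$ for the Kullback–Leibler (KL) divergence, and $D_\beta(p\,\|\,q)=(\beta-1)^{-1}\log\int p^\beta q^{1-\beta}$ for the Rényi divergence of order $\beta\in(0,1)$. The symbols $\|\cdot\|$, $\rho(\cdot)$ and $\preceq$ denote the Euclidean or operator norm, the spectral radius and the positive semidefinite order. Differential entropy is denoted by $\operatorname{Ent}$, and $\log_+x=\max(\log x,0)$.

Positive constants $c,C$ may change from line to line. They depend only on $\alpha$, $\beta$ and the prior hyperparameters, and never on $n$, $d$, $T$ or the true parameter. Throughout, $d\le\sqrt n$ and $n$ exceeds a constant of the same kind.

## 2 Background

### 2.1 State-Space Models

We consider the LGSSM with scalar observations,

$$X_0=0,\qquad X_t=AX_{t-1}+\Sigma^{1/2}\varepsilon_t,\qquad Y_t=BX_t+\sigma_0\eta_t,\qquad 1\le t\le n. \tag{1}$$

Here $X_t\in\mathbb R^d$, $B$ is a row vector, $\Sigma=\operatorname{Diag}(\sigma_1^2,\dots,\sigma_d^2)$, and the noises are independent standard Gaussians. Put $\tau_i=\sigma_i^{-2}$ and $\theta=(A,B,\tau_0,\dots,\tau_d)$. The law of $Y=(Y_1,\dots,Y_n)$ is $P_\theta=\mathcal N(0,\Gamma_\theta)$, with log-likelihood $\ell(\theta)$. We abbreviate $\ell^*=\ell(\theta^*)$ and $\Gamma_*=\Gamma_{\theta^*}$ at the true parameter.

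The prior $\Pi$ is that of Wang *et al.* (2022). All coordinates are independent, the entries of $A$ and $B$ are centered Gaussian, and the variances $\sigma_i^2$ are inverse-gamma with fixed hyperparameters. The Gaussian prior variances may be fixed or proportional to $1/d$.

Let $\Theta(d)$ be the set of parameters satisfying

$$\rho(A)\le1,\qquad \|A\|\le2,\qquad \|B\|\le1,\qquad \tfrac12\le\sigma_i^2\le2\quad(0\le i\le d).$$

For $T\ge0$, define

$$\Theta(d,T)=\Big\{\theta\in\Theta(d):\max_{0\le j<n}\|A^j\|\le e^T\Big\}.$$

These classes restrict the truth only; the prior is not truncated. We have

$$\Theta(d)=\Theta\big(d,\;d\log(3n)\big). \tag{2}$$

Indeed, a Schur form writes $A$ as a diagonal contraction plus a strictly triangular matrix of norm at most 3. Products containing $d$ strictly triangular factors vanish, so $\|A^j\|\le\sum_{i<d}\binom ji3^i\le(3n)^d$ for $j<n$.

Finally, $\mathcal O(A,B)$ denotes the observability matrix, with rows $B,BA,\dots,BA^{d-1}$.

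### 2.2 Variational Inference in State-Space Models

Fix a temperature $\alpha\in(0,1]$ and write $\kappa(q)=D(q\,\|\,\Pi)$. Up to scaling and an additive constant, the $\alpha$-variational objective of Yang *et al.* (2020) is

$$\Psi(q,q_X)=\alpha\int\Big\{\ell^*-\ell(\theta)+D\big(q_X\,\|\,p(\cdot\mid Y,\theta)\big)\Big\}\,q(d\theta)+\kappa(q). \tag{3}$$

Ordinary VI is the case $\alpha=1$. A *variational solution* is a measurable pair $(\hat q,\hat q_X)$ whose objective is within 1 of the infimum over all pairs of distributions.

If $q_X$ were allowed to depend on $\theta$, the objective would reduce to

$$\Psi_0(q)=\alpha\int\{\ell^*-\ell(\theta)\}\,q(d\theta)+\kappa(q).$$

Note that $\Psi_0(q)\le\Psi(q,q_X)$. The minimizer of $\Psi_0$ is the exact $\alpha$-posterior $\Pi_\alpha(d\theta\mid Y)\propto e^{\alpha\ell(\theta)}\Pi(d\theta)$ (Bhattacharya *et al.*, 2019).

For a fixed $\beta\in(0,1)$, the risk of a distribution $q$ is

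$$R(q)=\frac1n\int D_\beta(P_\theta\,\|\,P_{\theta^*})\,q(d\theta).$$

Wang *et al.* (2022) use this risk with $\beta=\alpha<1$. A point estimator is identified with a point mass.

## 3 Variational Risk Bounds in Growing Dimension

Our main result is a lower bound.

**Theorem 1.** *There are constants $c,C_0>0$ with the following property. If $C_0\log n\le T\le d\le\sqrt n$, then there is $\theta^*\in\Theta(d,T)$ such that, with $P_{\theta^*}$-probability at least $1-4/n$, every variational solution satisfies*

$$R(\hat q)\ge c\,\frac{d^2T}{n}.$$

*This parameter has $\rho(A^*)<1$, unit noise variances, and $|\det\mathcal O(A^*,B^*)|\ge(2n)^{-d^2}$.*

The next theorem supplies a matching upper bound and two benchmarks.

**Theorem 2.** *Let $d\le\sqrt n$, $T\ge0$ and $\theta^*\in\Theta(d,T)$.*

1. *Every variational solution satisfies $\mathbb E\,R(\hat q)\le Cd^2(T+\log n)/n$.*
2. *If $\mathcal O^*=\mathcal O(A^*,B^*)$ is invertible, the exact $\alpha$-posterior satisfies*
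$$\mathbb E\,R\big(\Pi_\alpha(\cdot\mid Y)\big)\le \frac Cn\Big(d^2\log n+\log_+\frac1{|\det\mathcal O^*|}\Big).$$
3. *If a measurable $\hat\theta$ maximizes $\ell$ to within 1 over $\{\theta:\sigma_0^2\ge1/2\}$, then $\mathbb E\,R(\hat\theta)\le Cd(T+\log n)/n$.*

Part 1 follows the strategy of Wang *et al.* (2022), with the constants tracked and $\alpha=1$ included. The quantity $e^{2T}$ plays the role of their blow-up factor. Combining Part 1 with Theorem 1 and (2) gives the following.

**Corollary 1.** *If $C_0\log n\le T\le d\le\sqrt n$, then*

$$c\,\frac{d^2T}n\le\sup_{\theta^*\in\Theta(d,T)}\mathbb E\,R(\hat q)\le C\,\frac{d^2T}n,
\qquad
c\,\frac{d^3}n\le\sup_{\theta^*\in\Theta(d)}\mathbb E\,R(\hat q)\le C\,\frac{d^3\log n}n.$$

Thus structured VI loses a factor of at least order $d$ to maximum likelihood on each class $\Theta(d,T)$ in this range. The choice $T=C_0\log n$ shows that even under polynomial blow-up, the bound $d^2\log n/n$ cannot be improved in either factor. The choice $T=d$ separates VI from exact Bayesian inference.

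**Corollary 2.** *Let $d=\lceil n^\gamma\rceil$. If $0<\gamma<1/3$, then $\mathbb E\,R(\hat q)\to0$ uniformly on $\Theta(d)$. If $1/3\le\gamma<1/2$, there are strictly stable $\theta_n^*\in\Theta(d)$ for which $R(\hat q)\ge cn^{3\gamma-1}$ with probability tending to one. Along the same sequence, the exact $\alpha$-posterior and $\hat\theta$ have expected risk $O(n^{2\gamma-1}\log n)$.*

**Remark.** Corollary 2 of Wang *et al.* (2022) is not contradicted if its constant may depend on $d$ and $\theta^*$. Theorem 1 shows that this constant cannot be uniform, even up to powers of $\log n$. Their proof estimates powers of $A^*$ through its spectral radius, which is accurate for normal matrices. Our transition matrix is far from normal.

## 4 A Concrete State-Space Model

We now define the parameter in Theorem 1. Put $\delta=2^{-13}$ and

$$m=\lfloor\delta T\rfloor,\qquad k=\lfloor\delta d/m\rfloor,\qquad r=km,\qquad d_0=d-r,\qquad L=\lfloor T/2\rfloor,$$

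$$g=\Big\lfloor\frac{n}{128\,r(r+1)}\Big\rfloor,\qquad w=\frac1g,\qquad\lambda=1-w.$$

For $C_0$ large, the assumptions of Theorem 1 give

$$m\ge\frac{\delta T}2,\qquad \frac{\delta d}2\le r\le\delta d,\qquad g\ge2,\qquad nw\le512r^2,\qquad rg\ge d. \tag{4}$$

All noise variances equal one. The state equations are $X_{t,1}=\varepsilon_{t,1}$ and, for $i\ge2$,

$$X_{t,i}=\varepsilon_{t,i}+\begin{cases}2X_{t-1,i-1},& i\le L+1,\\ wX_{t-1,i-1}+\lambda X_{t-1,i+k-1},& i=d_0+(j-1)k+1,\ \ 1\le j\le m,\\ X_{t-1,i-1},&\text{otherwise.}\end{cases}$$

The observation vector is defined by

$$B^*X_t=2^{-m}\sum_{j=0}^m(-1)^j\binom mj X_{t,d_0+jk}.$$

The first $d_0$ states amplify white noise. The remaining states form $m$ feedback loops of length $k$.

Let $z$ be the lag operator on sequences that vanish for $t\le0$. Set

$$V_t=X_{t,d_0},\qquad v^2=\operatorname{Var}V_{d_0},\qquad \mu=2^{-m}v,\qquad s^2=\mu^2e^{2mw+1/n}.$$

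**Lemma 1.** *This parameter belongs to $\Theta(d,T)$ and has the stability and observability properties stated in Theorem 1. The $V_t$ are independent, with variance at most $v^2$, and exactly $v^2$ for $t\ge d_0$. Moreover,*

$$Y=2^{-m}\Big(\frac{1-z^k}{1-\lambda z^k}\Big)^mV+\tilde\eta, \tag{5}$$

*where $\tilde\eta$ is independent of $V$ and $\operatorname{Cov}\tilde\eta\preceq n^2I$. Finally,*

$$\mu\ge n^2\,128^m,\qquad \log s\le Cd,\qquad \Gamma_*\preceq s^2I,\qquad \frac12\log\frac{s^{2n}}{\det\Gamma_*}\le512r^2m+Cd^2. \tag{6}$$

The filter in (5) has a zero of order $m$ at each $k$th root of unity. These zeros are the notches.

## 5 Proof Sketch of Theorem 1

Let $G$ be the Gram matrix of the states under $\hat q_X$, measured in units of the state noise. The proof has four steps.

First, (6) shows that fitting white noise costs at most $512r^2m+Cd^2\log n$ in the objective. A uniform likelihood inequality converts this into a bound on $\kappa(\hat q)$.

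Second, $\hat q$ must concentrate each row of $A$ in an ellipsoid determined by $G$. This costs about $\frac d2\log\det(I+G)$. Since $r$ is a small fraction of $d$, the log-determinant can be only a small fraction of $rm$.

Third, we choose a filter whose output is small under the truth, because it passes only frequencies near the notches. When the filter is restarted at the beginning of a time window, the cancellation fails. The resulting outputs have a Gram matrix with log-determinant larger than $rm$.

Fourth, a fitted model can explain these outputs only through the state at the start of the window or through fresh noise. The second step excludes the first explanation. The fresh noise is therefore much too large in the filtered directions. Over $r$ windows, this produces Rényi divergence of order $r^2m\asymp d^2T$.

Complete proofs are given in the supplementary material below.

## 6 Discussions

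Keeping all temporal dependence among the states does not make VI as accurate as exact Bayesian inference. The remaining factorization between states and parameters already changes the dimension dependence of the worst-case risk.

Several limitations should be noted. Our constants are not optimized, and the results concern global solutions of the objective rather than arbitrary fixed points of coordinate ascent. The example has deep, narrow spectral notches, and we claim no lower bound for losses that truncate such errors. A factor $\log n$ remains between the bounds on $\Theta(d)$, although the bounds on $\Theta(d,T)$ match in the stated range. It would also be interesting to determine the rate for $T=o(\log n)$, which includes contractive transition matrices, and the joint dependence on state and observation dimensions.

# Supplementary Material

## A Preliminary Bounds

We use three elementary properties of the prior.

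- **(P1)** The density of $A$ is at most $e^{Cd^2\log n}$.
- **(P2)** The density of $(A,B,\tau_1,\dots,\tau_d)$ is at least $e^{-Cd^2\log n}$ when $\|A\|\le3$, $\|B\|\le2$ and $1/4\le\tau_i\le4$.
- **(P3)** The density of $\tau_0$ at $x\in(0,4]$ is at least $cx^C$, and $\int e^{c\tau_0}d\Pi\le C$.

We also use the identity $\kappa(\Pi(\cdot\mid U))=-\log\Pi(U)$ and the Donsker–Varadhan inequality $\int f\,dq\le\kappa(q)+\log\int e^f d\Pi$. The latter and (P3) give

$$\int\tau_0\,dq\le C\{1+\kappa(q)\}. \tag{S1}$$

The next lemma combines the finite-net likelihood argument of Barron & Cover (1991) with a bound of Warren (1968), in the form given by Goldberg & Jerrum (1995, Corollary 2.1): *$b$ real polynomials of degree at most $e_0$ in $a\le b$ variables realize at most $(8e\,e_0b/a)^a$ sign patterns in $\{-,0,+\}^b$.*

**Lemma 2.** *For every $\theta^*$ there is a random variable $\omega\ge0$, with $P_{\theta^*}(\omega>x)\le e^{-x}$, such that simultaneously for all $\theta$,*

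$$(1-\beta)D_\beta(P_\theta\,\|\,P_{\theta^*})\le\beta\{\ell^*-\ell(\theta)\}+Cd\log(n+\tau_0\|\Gamma_*\|)+\omega. \tag{S2}$$

*Consequently, if $\theta^*\in\Theta(d,T)$, then simultaneously for all $q$ with $\kappa(q)<\infty$,*

$$c\,nR(q)+\tfrac12\kappa(q)\le\Psi_0(q)+C\{d(T+\log n)+\omega\}. \tag{S3}$$

*Proof.* Put $\xi=\Gamma_*^{-1/2}Y$, $M=\Gamma_*^{1/2}\Gamma_\theta^{-1}\Gamma_*^{1/2}$ and $\psi(M)=\log\det\{\beta M+(1-\beta)I\}$. Then $\xi$ is standard Gaussian, $\|M\|\le\tau_0\|\Gamma_*\|$, and

$$2\{\ell^*-\ell(\theta)\}=\xi^\top(M-I)\xi-\log\det M,\qquad 2(1-\beta)D_\beta=\psi(M)-\beta\log\det M. \tag{S4}$$

It therefore suffices to bound $\psi(M)-\beta\xi^\top(M-I)\xi$.

Write $\det(I-zA)=1+c_1z+\dots+c_dz^d$. Let $\mathcal C$ be the $(n-d)\times n$ matrix mapping $Y$ to $(Y_t+c_1Y_{t-1}+\dots+c_dY_{t-d})_{t>d}$. Since $\det(I-zA)(I-zA)^{-1}$ is a polynomial of degree less than $d$, this sequence is a stationary moving average of order $d$ under $P_\theta$. Its covariance $\Omega=\mathcal C\Gamma_\theta\mathcal C^\top$ is thus a positive definite Toeplitz matrix determined by $d+1$ numbers. Define

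$$M_0=\Gamma_*^{1/2}\mathcal C^\top\Omega^{-1}\mathcal C\,\Gamma_*^{1/2}.$$

The matrix $\Gamma_\theta^{1/2}\mathcal C^\top\Omega^{-1}\mathcal C\Gamma_\theta^{1/2}$ is an orthogonal projection of rank $n-d$. Hence $0\preceq M_0\preceq M$ and $M-M_0$ has rank $d$. It follows that

$$\psi(M)\le\psi(M_0)+d\log\{1+\|M\|/(1-\beta)\}. \tag{S5}$$

Each entry of $M_0$ has the form $p_{ab}/\det\Omega$. The numerator and denominator are polynomials of degree at most $n$ in $2d+1$ variables. Put $\epsilon=(1-\beta)/(2n^2)$. For each $j$ with $2^j\ge n$, consider the polynomials

$$p_{ab}-l\epsilon\det\Omega,\qquad 1\le a,b\le n,\quad l\in\mathbb Z,\quad |l|\le\lceil2^j/\epsilon\rceil.$$

They realize at most $e^{Cdj}$ sign patterns. Two matrices $M_0$ of norm at most $2^j$ with the same pattern differ entrywise by at most $\epsilon$. Choose one such matrix for each pattern that occurs, and subtract $n\epsilon I$. This gives a set $\mathcal M_j$ of size at most $e^{Cdj}$. Whenever $\|M_0\|\le2^j$, some $M'\in\mathcal M_j$ satisfies

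$$-n\epsilon I\preceq M'\preceq M_0\preceq M'+2n\epsilon I.$$

In particular, $\beta M'+(1-\beta)I\succeq\frac{1-\beta}2I$ and $\psi(M_0)\le\psi(M')+2$.

Omitting empty sets from the sum, define

$$W=\sum_{j:\,2^j\ge n}\frac{2^{-j}}{|\mathcal M_j|}\sum_{M'\in\mathcal M_j}\exp\Big\{\tfrac12\psi(M')-\tfrac\beta2\xi^\top(M'-I)\xi\Big\}.$$

Each exponential has mean one. Thus $\mathbb EW\le1$, and $\omega=\log_+W$ has the stated tail. Given $\theta$, take the least $j$ with $2^j\ge n+\tau_0\|\Gamma_*\|$. The corresponding $M'\preceq M$ satisfies

$$\psi(M')\le\beta\xi^\top(M-I)\xi+Cdj+2\omega.$$

Together with (S4) and (S5), this proves (S2).

For $\theta^*\in\Theta(d,T)$ we have $\|\Gamma_*\|\le2+2n^2e^{2T}$. Multiply (S2) by $\alpha/\beta$ and integrate. By Jensen's inequality and (S1), the logarithmic term contributes at most $Cd\{T+\log n+\log(1+\kappa(q))\}$. Finally, $Cd\log(1+\kappa)\le\kappa/2+C'd\log n$ for every $\kappa\ge0$. This proves (S3). ∎

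## B Proof of Lemma 1

The matrix $A^*$ has nonnegative entries, with row and column sums at most 2. Hence $\|A^*\|\le2$, and clearly $\|B^*\|\le1$. Conjugation by $\operatorname{Diag}(2^{\min(i-1,L)})$ replaces each entry 2 by 1 and leaves the other entries unchanged. The resulting row and column sums are at most 1. Therefore $\|(A^*)^j\|\le2^L\le e^T$ for all $j$. The characteristic polynomial is $\chi(x)=x^{d_0}(x^k-\lambda)^m$, so $\rho(A^*)<1$.

Each noise variable $\varepsilon_{t,i}$ with $i\le d_0$ enters exactly one term of $V$. This gives the independence and variance claims, with $4^L\le v^2\le d4^L$. Since $L-8m\ge2\log_2n$ for $C_0$ large, the first two bounds in (6) follow.

Put $V_t^{(j)}=X_{t,d_0+jk}$ and $F=wz^k/(1-\lambda z^k)$. The $j$th loop gives

$$V^{(j)}=FV^{(j-1)}+(1-\lambda z^k)^{-1}\zeta^{(j)}.$$

The variables $\zeta_t^{(j)}$ are independent of each other and of $V$, and have variance at most $k$. Since $1-F=(1-z^k)/(1-\lambda z^k)$, the binomial theorem gives (5). We have $\|F\|\le1$ and $\|(1-\lambda z^k)^{-1}\|\le g$. Thus each $\zeta^{(j)}$ enters $Y$ through an operator of norm at most $g$, and

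$$\operatorname{Cov}\tilde\eta\preceq(1+rg^2)I\preceq n^2I.$$

For $|x|=1$ we have $|1-\lambda x|^2=w^2+\lambda|1-x|^2$. The squared norm of $(1-F)^m$ is therefore at most $\lambda^{-m}\le e^{2mw}$. Hence $\Gamma_*\preceq(\mu^2e^{2mw}+n^2)I\preceq s^2I$.

The conditional variance of $Y_t$ given its past is always at least 1. By (5), it is at least $\mu^2$ when $t\ge d_0$. Thus $\det\Gamma_*\ge\mu^{2(n-d)}$, and

$$\tfrac12\log(s^{2n}/\det\Gamma_*)\le nmw+\tfrac12+d\log\mu.$$

By (4), this proves the last bound in (6).

It remains to check observability. Let $e_1$ be the first coordinate vector. The transfer function from the first state noise is

$$B^*(xI-A^*)^{-1}e_1=\frac{\nu(x)}{\chi(x)},\qquad \nu(x)=2^{L-m}(x^k-1)^m.$$

Put $\mathcal K=(e_1,A^*e_1,\dots,(A^*)^{d-1}e_1)$. We use the identity $\det(\mathcal O^*\mathcal K)=\pm\prod_i\nu(x_i)$, where the $x_i$ are the eigenvalues with multiplicity. For distinct eigenvalues, it follows from $BA^je_1=\sum_i\nu(x_i)x_i^j/\chi'(x_i)$ and the Vandermonde formula. It extends to all matrices by continuity.

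In our case the product has modulus $2^{(L-m)d}w^{mr}\ge n^{-d^2}$. Hadamard's inequality gives $|\det\mathcal K|\le2^{d^2}$, which completes the proof. ∎

## C Proof of Theorem 1

Throughout this section, $\theta^*$ is the parameter of Section 4.

### C.1 Comparison with White Noise

**Lemma 3.** *For every $Y$, $\inf\Psi\le512r^2m+Cd^2\log n$.*

*Proof.* Take $q_X=\mathcal N(0,I_{nd})$ and $q=\Pi(\cdot\mid U)$, where $U$ is given by

$$|A_{ij}|,\ |B_j|,\ |\tau_i-1|\le1/n\quad(1\le i,j\le d),\qquad 1-1/n\le s^2\tau_0\le1.$$

By (P2), (P3) and (6), $-\log\Pi(U)\le Cd^2\log n$. The integrand in (3) equals

$$\ell^*-\mathbb E_{q_X}\log p(Y\mid X^n,\theta)+D\big(q_X\,\|\,p(\cdot\mid\theta)\big).$$

On $U$, the last term is at most $Cd^2/n\le C$. The first two terms equal

$$-\tfrac12\log\det\Gamma_*-\tfrac n2\log\tau_0+\tfrac12Y^\top(\tau_0I-\Gamma_*^{-1})Y+\tfrac n2\tau_0\|B\|^2.$$

The quadratic form is nonpositive because $\Gamma_*\preceq s^2I$. Now use (6) and $\alpha\le1$. ∎

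Let $\mathcal E_1$ be the event that $\omega\le\log n$ and $Y^\top\Gamma_*^{-1}Y\le4n$. Lemma 2 and Chebyshev's inequality give $P_{\theta^*}(\mathcal E_1)\ge1-2/n$. On this event, (6), Lemma 3 and (S3) imply that every variational solution satisfies

$$-\ell^*\le Cnd,\qquad\Psi(\hat q,\hat q_X)\le Cnd,\qquad\kappa(\hat q)\le1024r^2m+Cd^2\log n\le Cnd. \tag{S6}$$

### C.2 The Gram Matrix of the States

Fix a variational solution. Its objective is finite, so $\hat q_X$ has a density, finite second moments and finite entropy. For each $\theta$, define

$$\tilde X_t=\Sigma^{-1/2}X_t,\qquad u_t=\Sigma^{-1/2}(X_t-AX_{t-1}),\qquad e_t=(Y_t-BX_t)/\sigma_0,$$

$$G=\sum_{t=1}^{n-1}\mathbb E_{\hat q_X}\tilde X_t\tilde X_t^\top,\qquad Q=\sum_{t=1}^n\mathbb E_{\hat q_X}\big(\|u_t\|^2+e_t^2\big).$$

Both $G$ and $Q$ are functions of $\theta$, and $G$ is positive definite.

**Lemma 4.** *On $\mathcal E_1$,*

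$$\int Q\,d\hat q\le Cnd,\qquad \int\log\det(I+G)\,d\hat q\le\frac{rm}4+Cd\log n.$$

*Proof.* Put $u=(u_1,\dots,u_n)$. A linear change of variables shows that the integrand in (3) equals

$$\ell^*+\frac Q2-\operatorname{Ent}(u)-\frac n2\log\tau_0+\frac{n(d+1)}2\log2\pi.$$

Define $\Delta=Q/2-\operatorname{Ent}(u)+\frac{nd}2\log4\pi$. Comparing the law of $u$ with $\mathcal N(0,2I)$ gives $\Delta\ge Q/4$. By (S1), (S6), Jensen's inequality and $\log n\le d$,

$$\int\Delta\,d\hat q\le Cnd. \tag{S7}$$

This proves the first claim.

We next control the small eigenvalues of $G$. Let $J_1$ give orthonormal coordinates on the span of its eigenvectors with eigenvalue below one. Let $J_2$ do the same on the orthogonal complement. Put $G_1=J_1GJ_1^\top$, with determinant one if it is empty. Given $u_1,\dots,u_{t-1}$, the vector $J_1u_t$ is a translate of $J_1\tilde X_t$. The chain rule gives

$$\operatorname{Ent}(u)\le\sum_{t<n}\operatorname{Ent}(J_1\tilde X_t)+\sum_{t<n}\operatorname{Ent}(J_2u_t)+\operatorname{Ent}(u_n).$$

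Bound each entropy in the first sum by its cross-entropy with $\mathcal N(0,G_1)$. Bound the others by their cross-entropies with standard Gaussians. We obtain

$$\operatorname{Ent}(u)\le\frac{n-1}2\log\det G_1+\frac d2+\frac Q2+\frac{nd}2\log2\pi.$$

By (S7), $\int(-\log\det G_1)\,d\hat q\le Cd$. Also,

$$\log\det(I+G)\le d\log2+\log\det G-\log\det G_1. \tag{S8}$$

Now fix all parameters except $A$. Then $G$ is fixed. The nonnegative quantity $Q$ is quadratic in the rows of $A$, with matrix $\tau_iG_0$ for row $i$, where $G_0=\sum_{t<n}\mathbb E_{\hat q_X}X_tX_t^\top$. Since $\prod_{i=1}^d\det(\tau_iG_0)=(\det G)^d$,

$$\int e^{-Q/n^2}\,dA\le(\pi n^2)^{d^2/2}(\det G)^{-d/2}.$$

By (P1) and prior independence,

$$\int\exp\Big\{\frac d2\log\det G-\frac Q{n^2}\Big\}\,d\Pi\le e^{Cd^2\log n}.$$

The Donsker–Varadhan inequality and (S8) now yield

$$\int\log\det(I+G)\,d\hat q\le\frac{2\kappa(\hat q)}d+Cd\log n.$$

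Insert (S6) and use $2048\,r/d\le2048\,\delta=1/4$. ∎

### C.3 A Restarted Filter

Put $h=128g$ and $N=rh$, so that $(r+1)N\le n$. Define the polynomial

$$\phi(z)=\frac1\mu\Big(\frac w2\Big)^m\Big(\frac{1-z^{kh}}{1-z^k}\Big)^m.$$

Its operator norm is at most $64^m/\mu\le n^{-2}$. Let

$$S=\frac1v\Big(\frac w{1-\lambda z^k}\Big)^mV.$$

Then $\operatorname{Cov}S\preceq I$, and (5) becomes

$$Y=\mu w^{-m}(1-z^k)^mS+\tilde\eta. \tag{S9}$$

Therefore $\phi(z)Y=2^{-m}(1-z^{kh})^mS+\phi(z)\tilde\eta$, and

$$\operatorname{Cov}_{\theta^*}\{\phi(z)Y\}\preceq2I. \tag{S10}$$

Consider the set of $r$ indices

$$\mathcal I=\{ikh+l:\ 0\le i<m,\ 1\le l\le k\}\subset\{1,\dots,N\}.$$

Let $\Phi$ consist of the rows $\mathcal I$ of the $N\times N$ lower triangular Toeplitz matrix of $\phi$. For $1\le j\le r$, put $Y^{(j)}=(Y_{jN+1},\dots,Y_{(j+1)N})^\top$. Define the $r\times r$ matrix

$$Z=\big(\Phi Y^{(1)},\dots,\Phi Y^{(r)}\big).$$

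**Lemma 5.** *On an event $\mathcal E_2$ of $P_{\theta^*}$-probability at least $1-2/n$,*

$$\log\det(I+ZZ^\top)\ge2rm\log2-Cr\log n.$$

*Proof.* Fix $j$ and put $t_0=jN$. Let $\bar S$ agree with $S$ up to time $t_0$ and satisfy $(1-z^k)^m\bar S=0$ afterwards. On each residue class modulo $k$, this extends $S$ by the polynomial of degree less than $m$ through its last $m$ values.

The sequence $(1-z^k)^m(S-\bar S)$ vanishes up to $t_0$ and equals $(1-z^k)^mS$ afterwards. Hence (S9) gives

$$\Phi Y^{(j)}=\mathcal D\,(S-\bar S)_{t_0+\mathcal I}+\Phi\tilde\eta^{(j)}.$$

Here $\tilde\eta^{(j)}$ is the $j$th window of $\tilde\eta$, and $\mathcal D$ is the matrix of $2^{-m}(1-z^{kh})^m$ on $\mathcal I$. It is triangular, with diagonal entries $2^{-m}$ and norm at most one. We may thus write

$$\Phi Y^{(j)}=-P_j+E_j,\qquad P_j=\mathcal D\,\bar S_{t_0+\mathcal I},\qquad \operatorname{Cov}E_j\preceq2I.$$

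Let $\varrho_j$ collect the $r$ variables $V_t/v$ at the times

$$t=t_0-r+l-kgb,\qquad 1\le l\le k,\quad 0\le b<m.$$

By (4), these times lie in $((j-1)N+d,\;jN]$. The $\varrho_j$ are therefore independent standard Gaussian vectors. Write $P_j=J\varrho_j+P_j'$, where $P_j'$ depends only on the other $V_t$ with $t\le jN$. The matrix $J$ does not depend on $j$. We compute its determinant on one residue class $l$, writing $m_2=m(m-1)/2$.

The last $m$ values of $S$ in this class occur at times $t_0-r+l+ka$, for $0\le a<m$. Their coefficient matrix with respect to $\varrho_j$ is

$$\Big[w^m\binom{a+gb+m-1}{m-1}\lambda^{a+gb}\Big]_{0\le a,b<m}.$$

The binomial coefficient is $p(a+gb)$, for a polynomial $p$ of degree $m-1$ with leading coefficient $1/(m-1)!$. Expand $p(a+gb)=\sum_ip^{(i)}(a)(gb)^i/i!$. The polynomial $p^{(i)}/i!$ has degree $m-1-i$ and leading coefficient $1/\{i!(m-1-i)!\}$. Two applications of the Vandermonde formula then give $|\det[p(a+gb)]|=g^{m_2}$. The displayed matrix consequently has absolute determinant

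$$w^{m^2}g^{m_2}\lambda^{(g+1)m_2}.$$

Polynomial extrapolation from $m$ nodes of spacing 1 to $m$ nodes of spacing $h$ has determinant $h^{m_2}$, again by the Vandermonde formula. The matrix $\mathcal D$ contributes $2^{-m^2}$. Since $h=128g$ and $\lambda^{g+1}\ge1/8$, the product of these three determinants is at least

$$2^{-m^2}w^m16^{m_2}=(2^mw/4)^m.$$

Multiplying over the $k$ classes gives $|\det J|\ge\{2^m/(4n)\}^r$.

Condition on all $V_t$ that are not used in any $\varrho_j$. Then $J^{-1}P_j$ is $\varrho_j$ plus a function of $\varrho_1,\dots,\varrho_{j-1}$. Its distance from the span of $J^{-1}P_1,\dots,J^{-1}P_{j-1}$ is at most $n^{-2}$ with conditional probability at most $n^{-2}$. Put $P=(P_1,\dots,P_r)$. An absolute determinant is the product of such distances, so with probability at least $1-1/n$,

$$|\det P|\ge\{2^m/(4n^3)\}^r.$$

Also, $\mathbb E\sum_j\|E_j\|^2\le2r^2\le n$, so $\sum_j\|E_j\|^2\le n^2$ with probability at least $1-1/n$. On this event $PP^\top\preceq2n^2(I+ZZ^\top)$. Taking determinants proves the lemma. ∎

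### C.4 From the Filter to the Rényi Risk

For any $\theta$, let $\mathcal T_\theta$ be the linear map in (1) from $(\varepsilon_1,\dots,\varepsilon_N,\eta_1,\dots,\eta_N)$ to $(Y_1,\dots,Y_N)$. Put $H=\Phi\mathcal T_\theta$ and $\Lambda_\theta=HH^\top$.

**Lemma 6.** *For every $\theta$,*

$$\log\det(I+ZZ^\top)\le\log\det(I+\Lambda_\theta)+\log\det(I+G)+r\log(2+2Q), \tag{S11}$$

$$D_\beta(P_\theta\,\|\,P_{\theta^*})\ge c\,r\log\det(I+\Lambda_\theta)-Cr^2. \tag{S12}$$

*Proof.* For every latent path we have the algebraic identity $Y^{(j)}=\mathcal T_\theta y_j$, where

$$y_j=\big(\tilde X_{jN+1},\ u_{jN+2},\dots,u_{(j+1)N},\ e_{jN+1},\dots,e_{(j+1)N}\big).$$

The windows are disjoint. With $\bar G=\operatorname{Diag}(G,0)$, it follows that

$$\sum_j\mathbb E_{\hat q_X}y_jy_j^\top\preceq2\operatorname{Diag}(G,QI)\preceq(2+2Q)(I+\bar G).$$

Hence $I+ZZ^\top\preceq(2+2Q)(I+\Lambda_\theta+H\bar GH^\top)$. The matrix $(I+\Lambda_\theta)^{-1/2}H$ is a contraction, so

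$$\det(I+\Lambda_\theta+H\bar GH^\top)\le\det(I+\Lambda_\theta)\det(I+G).$$

This proves (S11).

For (S12), take the $r^2$ coordinates of $\phi(z)Y$ at times $jN+\mathcal I$, $1\le j\le r$, and add independent standard Gaussian noise. Denote the covariance of the result by $K_\theta$. By (S10), $K_{\theta^*}\preceq3I$.

Under $P_\theta$, the $j$th group of coordinates is a sum of three independent terms. They are $H$ applied to the model noise in window $j$, the added noise of that group, and a function of the model noise up to time $jN$. The first two terms are jointly independent of the third and of all earlier groups. The conditional covariance of the group given the earlier groups is therefore at least $I+\Lambda_\theta$. Thus

$$\log\det K_\theta\ge r\log\det(I+\Lambda_\theta).$$

Let $x_1,\dots,x_{r^2}$ be the eigenvalues of $K_{\theta^*}^{-1}K_\theta$. Rényi divergence cannot increase under a Markov kernel (Van Erven & Harremoës, 2014). Hence

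$$2(1-\beta)D_\beta(P_\theta\,\|\,P_{\theta^*})\ge\sum_i\Big[\log\{\beta+(1-\beta)x_i\}-(1-\beta)\log x_i\Big]\ge\beta\sum_i\log x_i+r^2\log(1-\beta).$$

Since $\sum_i\log x_i\ge\log\det K_\theta-r^2\log3$, this proves (S12). ∎

We can now finish the proof of Theorem 1. Work on $\mathcal E_1\cap\mathcal E_2$, which has probability at least $1-4/n$. Integrate (S11), and apply Lemmas 4 and 5 and Jensen's inequality. This gives

$$\int\log\det(I+\Lambda_\theta)\,d\hat q\ge\Big(2\log2-\frac14\Big)rm-Cd\log n.$$

By (4), $rm\ge\delta^2dT/4$. The constant $C$ does not depend on $C_0$, so the right side is at least $rm$ once $C_0$ is large. Integrating (S12) now gives

$$nR(\hat q)\ge c\,r^2m-Cr^2\ge c'd^2T,$$

after increasing $C_0$ if necessary. The remaining assertions are in Lemma 1. ∎

## D Proof of Theorem 2

### D.1 The Variational Solution

Let $U$ be the coordinate box of half-width $\epsilon=e^{-T}n^{-2}$ around $\theta^*$. Take $q=\Pi(\cdot\mid U)$ and $q_X=p(\cdot\mid Y,\theta^*)$. By (P2) and (P3), $\kappa(q)\le Cd^2(T+\log n)$.

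The expectation of the integrand in (3) is the KL divergence between the joint laws of $(X^n,Y)$ under $\theta^*$ and $\theta$. By the chain rule, on $U$ it is at most

$$Cnd\epsilon^2+Cd^2\epsilon^2\sum_{t=1}^n\mathbb E\|X_t\|^2\le Cd^3n^2e^{2T}\epsilon^2\le C.$$

Thus $\mathbb E\Psi(\hat q,\hat q_X)\le Cd^2(T+\log n)$. Part 1 follows from (S3) and $\mathbb E\omega\le1$.

### D.2 The Exact Posterior

By (2), we may take $T=d\log(3n)$. The marginal likelihood is nearly invariant under small changes of state coordinates. We use this to construct a neighborhood in which only $d$ coordinates need exponential precision.

For a matrix $S\in\mathbb R^{d\times d}$ and a vector $K\in\mathbb R^d$, define

$$\Xi(S,K)=\big(S^{-1}(A^*+KB^*)S,\ B^*S\big).$$

Put $\epsilon=n^{-5}e^{-3T}$. Let $U$ consist of the parameters with $(A,B)=\Xi(S,K)$, where

$$\max_{i,j}|(S-I)_{ij}|\le n^{-2},\qquad\max_i|K_i|\le\epsilon,\qquad\max_{0\le i\le d}|\tau_i-\tau_i^*|\le n^{-1}.$$

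**KL bound.** After the change of state $X_t\mapsto SX_t$, such a model has matrices $(A^*+KB^*,B^*)$ and state noise covariance $S\Sigma S^\top$. This covariance lies between $(1\pm C/n)\Sigma^*$. Therefore $\Gamma_\theta$ lies between $(1\pm C/n)\Gamma_K$, where $\Gamma_K$ is the covariance for $(A^*+KB^*,B^*,\tau^*)$.

Expanding matrix powers gives, for $j<n$,

$$\|(A^*+KB^*)^j-(A^*)^j\|\le e^T\big\{(1+e^Tn\epsilon)^j-1\big\}\le2n^2e^{2T}\epsilon.$$

The map from noises to observations has norm at most $Cne^T$ and changes by at most $Cn^3e^{2T}\epsilon$. Hence $\|\Gamma_K-\Gamma_*\|\le C/n$. Since $\Gamma_*\succeq I/2$, the matrix $\Gamma_\theta$ lies between $(1\pm C/n)\Gamma_*$. We conclude that $D(P_{\theta^*}\,\|\,P_\theta)\le C$ on $U$.

**Prior mass.** We use the pole placement theorem (Kailath, 1980): for an observable pair with scalar output, $K\mapsto\det(xI-A^*-KB^*)$ is a bijection onto the monic polynomials of degree $d$. Moreover, row operations show that $\det\mathcal O(A^*+KB^*,B^*)=\det\mathcal O^*$. The map $\Xi$ is thus injective, because the characteristic polynomial determines $K$ and the observability matrix then determines $S$.

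To compute its Jacobian, define the linear map

$$\mathcal L_{A,B}(E,y)=(AE-EA+yB,\ BE),\qquad E\in\mathbb R^{d\times d},\ y\in\mathbb R^d.$$

Writing a perturbation of $S$ as $ES$ gives

$$|\det\nabla\Xi(S,K)|=|\det S|^{1-d}\,\big|\det\mathcal L_{A^*+KB^*,B^*}\big|.$$

Replacing $A$ by $A+KB$ does not change $\det\mathcal L_{A,B}$. Indeed, the extra term $KBE$ is a function of the second output, and $EKB$ is absorbed into $y$. Also, for invertible $P$,

$$\det\mathcal L_{P^{-1}AP,\,BP}=(\det P)^2\det\mathcal L_{A,B}.$$

Choose $K_0$ so that $A^*+K_0B^*$ is nilpotent, and change coordinates by its observability matrix. This reduces the pair to the upper shift matrix and the first coordinate row. For that pair, the outputs of $\mathcal L$ are

$$E_{1j}\qquad\text{and}\qquad E_{i+1,j}-E_{i,j-1}+y_i\mathbf 1\{j=1\},\qquad 1\le i,j\le d,$$

with out-of-range entries equal to zero. The diagonals of $E$ on or above the main diagonal are recovered by addition, starting from the first row. The lower diagonals are recovered starting from the last row. The outputs with $j=1$ then give $y$. This integer map therefore has an integer inverse, and its determinant is $\pm1$. Consequently,

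$$|\det\nabla\Xi(S,K)|=|\det S|^{1-d}(\det\mathcal O^*)^2\ge e^{-1}(\det\mathcal O^*)^2$$

on the set in question, since $\|S\|\le1+1/n$ and $d^2\le n$.

The domain of $(S,K)$ has volume $(2n^{-2})^{d^2}(2\epsilon)^d$, and $\log(1/\epsilon)\le Cd\log n$. By (P2) and (P3),

$$-\log\Pi(U)\le Cd^2\log n+2\log_+(1/|\det\mathcal O^*|).$$

The exact $\alpha$-posterior minimizes $\Psi_0$. Comparing it with $\Pi(\cdot\mid U)$ gives $\mathbb E\Psi_0(\Pi_\alpha(\cdot\mid Y))\le C-\log\Pi(U)$. Part 2 now follows from (S3), because $d(T+\log n)\le Cd^2\log n$.

### D.3 Maximum Likelihood

The true parameter is feasible, so $\ell^*-\ell(\hat\theta)\le1$. Also $\hat\tau_0\le2$ and $\|\Gamma_*\|\le2+2n^2e^{2T}$. Evaluating (S2) at $\hat\theta$ and taking expectations proves Part 3. ∎
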